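# A Short Proof of NP-Completeness for Multi-market Portfolio Optimization with Conditional Value at Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we simplify the proof of the NP-completeness result of Nasini, Labbé and Brotcorne for multi-market portfolio optimization. That result concerns one asset and one agent type per market, a fixed limit $\Theta>1$ on the conditional value at risk, and a prescribed family of piecewise linear management fees. We keep the original SUBSET SUM reduction and replace its analysis by one identity, which writes the gap between the budget and the net return as a sum of nonnegative terms. No local problem is solved and no budget regimes are distinguished. We also prove membership in NP for rational data, which the original argument leaves out. One further inequality shows that, with rescaled returns and with fees given in the input, the bilevel problem is NP-hard when the headquarter also chooses the risk limit, for every fixed rational risk weight in $(0,1)$.

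*Keywords:* Portfolio optimization; Conditional value at risk; Bilevel programming; NP-completeness; Subset sum

## 1. Introduction

As Sahni (1974) showed, a problem in continuous variables can hide a combinatorial one, because a nonlinear objective may reach its target only when every variable takes one of two values.

Nasini, Labbé & Brotcorne (2021) found this behavior in delegated investment. In their model a multinational investment company (MIC) divides a budget among specialized agents (SAs) and limits their conditional value at risk (CVaR). Each SA invests and retains a fee that depends on the budget received. The main complexity result of that work, its Proposition 4, states that the MIC's recognition problem is NP-complete with one asset and one agent type per market, a fixed risk limit $\Theta>1$, and a specific fee family.

The original proof reduces from SUBSET SUM and verifies the reduction in four steps. It eliminates each holding as a minimum of two linear functions of the local budget, determines the shape of that minimum, estimates the return in two budget regimes, and locates the maximizers of the recombined sum. Our contribution has three parts:

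- We replace these four steps by one identity, obtained by keeping the holdings as variables. The target return requires that all the budget be invested and that every funded market pay the lowest fee. The first requirement bounds each local budget from above, and the second bounds each nonzero local budget from below by the same number.
- We add a short proof of membership in NP, so that the statement is established in full.
- With rescaled returns and with fees given in the input, we extend hardness to the bilevel problem with an endogenous risk limit, for every fixed rational risk weight in $(0,1)$.

Only the first part is needed to replace the original proof. Apart from elementary facts on polytopes and CVaR, the only external result used is the NP-completeness of SUBSET SUM.

Section 2 discusses earlier work, Section 3 sets out the model, Section 4 states the results, and Section 5 concludes. Appendix A contains the proofs.

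## 2. Literature review

Two lines of research bear on our argument.

*Delegated portfolio selection.* Bilevel portfolio models with intermediaries were studied by Benita et al. (2019) and Leal et al. (2020). The closest work is Nasini et al. (2021), whose preprint version we follow. The model, the fee family and the encoding of SUBSET SUM used below are theirs. What changes here is the verification of that encoding. None of their propositions is used, including the equivalence between the bilevel problem and its high point relaxation.

*Continuous knapsack problems.* Forcing a discrete choice through the equality case of an upper bound is a classical device, found in Sahni (1974). Levi et al. (2014) proved NP-hardness of the continuous knapsack problem with separable convex utilities. Slavík & Švígler (2026, Theorem 3.3) extended this to prescribed families of normalized, strictly convex and strictly increasing utilities, through a short chain of inequalities that must all be tight. Our hardness proof uses the same device. In their problem each item has one variable and an explicit capacity. Here a market has two coupled variables and may be funded beyond its capacity, so the capacity bound has to come out of the equality case as well. Our membership proof is the standard vertex argument for convex maximization, also used in their Theorem 3.1. Membership could alternatively be derived from the theorem of Vavasis (1990) that quadratic programming is in NP, which we do not need.

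## 3. Baseline model

We describe the case of one asset and one agent type per market, which is the setting of the theorem.

*Sets:*

- $\mathcal M=\{1,\dots,m\}$, the markets.

*Parameters:*

- $\alpha\in(0,1)$, the CVaR confidence level;
- $\beta\in[0,1]$, the weight of return against risk;
- $\hat r_k\neq0$, the mean of the random return $R_k$ in market $k$;
- $\tilde r_k<0$, the mean of the lower tail of $R_k$ of probability $1-\alpha$.

*Decision variables:*

- $z_k$, the budget share assigned to market $k$;
- $x_k$, the amount invested by its SA;
- $\theta\ge0$, the risk limit.

*Functions:*

- $\delta_k(z_k)$, the share of the return retained by the SA of market $k$.

The loss in market $k$ is $z_k-R_kx_k$. CVaR commutes with translations and with nonnegative scalings, so the CVaR of this loss is $z_k-\tilde r_kx_k$. Let $F(\theta)$ be the set of pairs $(\mathbf z,\mathbf x)$ satisfying

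$$
\sum_{k}z_k=1,\qquad 0\le x_k\le z_k,\qquad z_k-\tilde r_kx_k\le\theta\qquad(k\in\mathcal M). \tag{1}
$$

The MIC payoff is

$$
\Pi=\beta\sum_k\bigl(1-\delta_k(z_k)\bigr)\hat r_kx_k-(1-\beta)\theta. \tag{2}
$$

The *high point relaxation* maximizes (2) subject to (1). The *bilevel problem* also requires each $x_k$ to maximize the SA payoff $\delta_k(z_k)\hat r_kx_k$ among the holdings allowed by (1) for the given $z_k$ and $\theta$.

Returns enter only through the pairs $(\hat r_k,\tilde r_k)$, which form part of the input. Every pair with $\tilde r_k<\hat r_k$ comes from a continuous distribution. Indeed, the uniform distribution on $[\hat r_k-w,\hat r_k+w]$ has lower tail mean $\hat r_k-\alpha w$, so one can take $w=(\hat r_k-\tilde r_k)/\alpha$.

Given $\Theta>1$, the fee family of Nasini et al. (2021) is

$$
\delta_k(z)=1-\frac{h_k(z)}{\hat r_k},\qquad\text{where}\quad h_k(z)=\min\Bigl\{\frac{z}{c_k},1\Bigr\},\quad c_k=\frac{\Theta}{1-\tilde r_k}>0. \tag{3}
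$$

With these fees and $\theta=\Theta$, the payoff is

$$
\Pi=\beta V-(1-\beta)\Theta,\qquad\text{where}\quad V=\sum_k x_k\,h_k(z_k). \tag{4}
$$

The recognition problem $\mathrm{MICP}(\Theta)$ takes as input $\beta$, the pairs $(\hat r_k,\tilde r_k)$ and a threshold $K$, all rational and written in binary. It asks whether some point of $F(\Theta)$ has payoff (4) at least $K$.

## 4. Dominance properties and complexity

The net return $V$ never exceeds the budget, and the case of equality is discrete.

**Proposition 1 (Full return).** *A pair $(\mathbf z,\mathbf x)$ belongs to $F(\Theta)$ and satisfies $V\ge1$ if and only if*

$$
\mathbf x=\mathbf z,\qquad \sum_k z_k=1,\qquad z_k\in\{0,c_k\}\quad(k\in\mathcal M). \tag{5}
$$

In economic terms, $c_k$ plays two roles. It is the largest budget that market $k$ can invest in full within the risk limit. It is also the smallest budget that earns the lowest fee, when $\hat r_k>0$. A market with a larger budget must leave money idle, and a funded market with a smaller one pays too much. The main theorem follows from this observation.

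**Proposition 2 (NP completeness).** *For every fixed rational $\Theta>1$, the problem $\mathrm{MICP}(\Theta)$, with one asset and one type per market and with fees (3), is NP-complete. Hardness holds for every fixed $\alpha\in(0,1)$ and every fixed rational $\beta\in(0,1]$, with $\hat r_k=2$ for all $k$.*

This is Proposition 4 of Nasini et al. (2021). It keeps the risk limit fixed, whereas in the full model the MIC chooses it. The same fee functions handle that case once the mean returns are rescaled.

**Corollary 1 (Endogenous risk limit).** *Fix $\alpha\in(0,1)$ and a rational $\beta\in(0,1)$. Let $\theta$ be a decision variable, and let the fees be part of the input. Deciding whether the bilevel problem has a feasible point with $\Pi\ge K$ is NP-hard, and so is the same question for the high point relaxation. This holds with one asset and one type per market, and with continuous nonincreasing fees that have at most two linear pieces and take values in $[1/2,1]$.*

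As in the original reduction, the hard instances use numbers written in binary and place no lower bound on the returns. In particular, $\tilde r_k$ may be below $-1$. We make no claim of strong NP-hardness.

## 5. Conclusions

The complexity of the multi-market problem with one asset and one type per market can be established without solving the agents' problems.

- For a fixed rational risk limit $\Theta>1$ and fees (3), identity (6) below gives NP-hardness, and a vertex argument gives membership in NP.
- With rescaled returns and fees given in the input, one more inequality forces the MIC to choose the intended risk limit. This gives NP-hardness of the bilevel problem for every fixed rational $\beta\in(0,1)$.

The reduction gives each market its own fee function. The complexity under a fee schedule common to all markets is a natural subject for further work.

## Appendix A: Proofs

**Proof of Proposition 1.**

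Let $(\mathbf z,\mathbf x)\in F(\Theta)$. Since $\sum_kz_k=1$,

$$
1-V=\sum_k(z_k-x_k)+\sum_kx_k\bigl(1-h_k(z_k)\bigr), \tag{6}
$$

and every term on the right is nonnegative. If $V\ge1$, all these terms vanish. The first sum gives $x_k=z_k$, so the CVaR constraint reads $z_k\le c_k$. The second sum then gives $z_k=0$ or $z_k\ge c_k$. Hence (5) holds.

Conversely, a pair satisfying (5) has $z_k-\tilde r_kx_k\in\{0,\Theta\}$ and $V=\sum_kz_k=1$. ∎

**Proof of Proposition 2.**

*Hardness.* SUBSET SUM asks, for positive integers $a_1,\dots,a_m,b$ in binary, whether some of the $a_k$ sum to $b$. It is NP-complete (Karp 1972), and we may assume that every $a_k\le b$. Set

$$
\hat r_k=2,\qquad \tilde r_k=1-\frac{\Theta b}{a_k}<0,\qquad K=\beta-(1-\beta)\Theta .
$$

These data are computable in polynomial time and give $c_k=a_k/b$. Since $\beta>0$, the condition $\Pi\ge K$ means $V\ge1$. By Proposition 1, a feasible point meets it exactly when some of the numbers $a_k/b$ sum to $1$.

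*Membership in NP.* Take a point of $F(\Theta)$ with $\Pi\ge K$, and let $S=\{k:z_k\ge c_k\}$. For each $k\notin S$, raise $x_k$ to $z_k$. This preserves feasibility, because $z_k<c_k$, and it does not decrease $\Pi$. The new point lies in the polytope

$$
P=\bigl\{(\mathbf z,\mathbf x)\in F(\Theta):\ z_k\ge c_k\ \ (k\in S),\quad x_k=z_k\ \ (k\notin S)\bigr\}.
$$

On $P$ the CVaR constraint gives $z_k\le c_k$ for $k\notin S$, so

$$
V=\sum_{k\in S}x_k+\sum_{k\notin S}\frac{z_k^2}{c_k}.
$$

Thus $\Pi$ is convex on $P$, and some vertex of $P$ has $\Pi\ge K$. That vertex is the unique solution of $2m$ linear equations with rational coefficients of polynomial size, so it has polynomial size by Cramer's rule. It serves as a certificate, since (1) and $\Pi\ge K$ can be checked in polynomial time. ∎

**Proof of Corollary 1.**

Fix a rational $\Theta>1$. From the reduction above, keep the numbers $\tilde r_k$ and $c_k=a_k/b$ and the fees $\delta_k=1-h_k/2$, which have the stated form. Now set $\hat r_k=2\Theta/\beta$ and $K=\beta\Theta$. The payoff (2) becomes

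$$
\Pi=\Theta V-(1-\beta)\theta .
$$

Let $(\mathbf z,\mathbf x)\in F(\theta)$. Identity (6) and the signs of its terms do not depend on the risk limit, so $V\le1$. Moreover,

$$
\frac{\Theta x_k}{c_k}=(1-\tilde r_k)x_k\le z_k-\tilde r_kx_k\le\theta .
$$

Together with $h_k(z_k)\le z_k/c_k$, this gives $\Theta V\le\theta\sum_kz_k=\theta$. Therefore

$$
\Pi\le\min\{\theta,\Theta\}-(1-\beta)\theta .
$$

Since $0<\beta<1$, the right-hand side is less than $\beta\Theta$ unless $\theta=\Theta$. So $\Pi\ge K$ holds exactly when $\theta=\Theta$ and $V\ge1$. By Proposition 1, the high point relaxation has such a point exactly when the SUBSET SUM instance has a solution.

Every bilevel feasible point is feasible for the relaxation. Conversely, the points (5) with $\theta=\Theta$ are bilevel feasible, because $\delta_k(z_k)\hat r_k>0$ and $x_k=z_k$ is the largest holding allowed. The two questions therefore have the same answer on these instances. ∎
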